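# Posterior variance penalties detect overfitting at almost every truth in compact analytic models, with applications to Bayesian clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria computed from posterior samples often replace the number of parameters by a posterior variance of the log-likelihood. In singular models, such as mixtures, these variances can remain random in the limit, and it is not evident that they penalise superfluous structure at all. It is shown that they do, for independent data and analytic models with compact parameter sets and locally square-integrable density ratios. At almost every point of a $d$-dimensional submodel, the limiting posterior is the product of a $d$-dimensional Gaussian distribution and a distribution on a cone. When the two priors are mutually singular, the effective numbers of parameters used by the BICM and the WAIC converge to $d$ plus strictly positive random variables. Hence, in any finite list of such models, the BICM is consistent almost everywhere whenever any procedure is. For Gaussian and geometric skew normal mixtures, with a compact component space and a bounded number of components, consistency is proved at every truth with interior component parameters, even though the density ratios need not be square-integrable. Conditioning on cluster labels can destroy consistency.

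**Keywords:** Model-based clustering; Singular models; BICM; WAIC; Effective number of parameters; Bernstein–von Mises theorem.

## 1 Introduction

A Bayesian cluster analysis usually produces one Markov chain for each candidate number of clusters, and it is convenient to choose among the candidates from this output alone. Two measures of complexity are available for the purpose. One is twice the posterior variance of the log-likelihood (Gelman et al., 2014), which Raftery et al. (2007) multiply by $\log n$ to form the penalty of the BICM. The other is the sum of the posterior variances of the individual log-densities, which is the penalty of the WAIC (Watanabe, 2010). In a correctly specified regular model, both converge to the number of parameters.

Redivo, Nguyen and Gupta (2020) applied these criteria to mixtures of geometric skew normal (GSN) distributions. They noted that the regular theory does not cover mixtures. On data from three GSN clusters, their BICM chose two clusters in 84% of runs, and their WAIC always chose more than five. They left open which criterion can be recommended.

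Existing consistency theory concerns other penalties. Keribin (2000), Gassiat and van Handel (2013), Nguyen and Hirose (2026) and Mendes (2026) subtract a deterministic penalty from a maximised likelihood. The singular BIC (Drton and Plummer, 2017) requires learning coefficients, or bounds on them. The WBIC (Watanabe, 2013) and the variance estimator of Imai (2019) require a tempered posterior. For the ordinary posterior, the closest work is that of Watanabe (2009, 2010), who obtained its limit by resolution of singularities. That description does not by itself order the penalties of two models. Xiao and Rabe-Hesketh (2026) have compared these penalties numerically in latent class models.

The ordering is the central difficulty. Two models that contain the truth differ in fit by a bounded amount, so the BICM is decided by the difference between two posterior variances. This difference can have a random limit, and Section 3 shows that it can have the wrong sign.

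In this paper we prove that, for the analytic models of Section 2, the wrong sign occurs only at a null set of truths. The reason is a partial Bernstein–von Mises theorem. Near a typical point of a smaller model, the rescaled prior of the larger model is invariant under translation along the smaller one. These directions contribute their full dimension to either variance, and the remaining directions contribute a positive amount. The proof uses Watanabe's standard form, applied to all truths at once. Drton and Plummer (2017) use the related fact that learning coefficients are generically constant on a submodel. The conic description of overfitted mixtures goes back to Dacunha-Castelle and Gassiat (1999), and the term tangent measure is from Preiss (1987).

Section 2 defines the criteria and the models. Section 3 gives the general results, Section 4 treats clustering, and Section 5 discusses limitations. All proofs are in the Appendix.

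## 2 Criteria and models

### 2.1 Posterior variance penalties

Let $X_1,\dots,X_n$ be independent with density $q$. A model $M$ consists of strictly positive densities $f_\theta$ $(\theta\in\Theta)$ and a prior $\Pi$. All densities are taken with respect to one $\sigma$-finite measure on a Euclidean space. Write $\ell(\theta)=\sum_i\log f_\theta(X_i)$ and $\ell_0=\sum_i\log q(X_i)$, and put

$$
\bar\ell=E_{\rm post}\,\ell,\qquad p_V=2\operatorname{Var}_{\rm post}\ell,\qquad p_W=\sum_i\operatorname{Var}_{\rm post}\log f_\theta(X_i).
$$

With ${\rm lppd}=\sum_i\log E_{\rm post}f_\theta(X_i)$, the two standard criteria are

$$
{\rm BICM}=2\bar\ell-p_V(\log n-1),\qquad {\rm WAIC}=-2\,{\rm lppd}+2p_W .
$$

We also consider

$$
{\rm BICW}=2\bar\ell-p_W\log n .
$$

The BICM and BICW are maximised, and the WAIC is minimised. Posterior moments are exact throughout. Except in Section 4.3, latent variables are integrated out of $f_\theta$.

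### 2.2 Analytic models

**Definition 1.** A model is *analytic* if it satisfies the following conditions.

- **(A1)** The set $\Theta=\{\theta\in U:g_1(\theta)\ge0,\dots,g_L(\theta)\ge0\}$ is compact, where $U\subset\mathbb R^s$ is open and connected and the $g_l\not\equiv0$ are real analytic. The prior has support $\Theta$ and density $\pi_0\prod_l g_l^{\beta_l}$, with $\pi_0$ continuous and positive and $\beta_l\in\mathbb R$.
- **(A2)** The map $\theta\mapsto f_\theta$ is not constant. The functions $\theta\mapsto f_\theta(x)$ extend holomorphically to a common complex neighbourhood of $U$, on which $|f_\theta|\le F$ for an integrable function $F$.
- **(A3)** Each $\theta_0\in\Theta$ has a complex neighbourhood $N$ with $\int\sup_{\theta\in N}|f_\theta|^2/f_{\theta_0}<\infty$.

Identifiability is not assumed, and the information matrix may be singular. With a prior as in (A1), the definition covers analytic submodels of regular exponential families. These include factor analysis with positive unique variances and latent class models with positive cell probabilities. It also covers Gaussian location mixtures, and reduced-rank and analytic neural network regressions with Gaussian errors and bounded inputs.

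The *dimension* of a model is the maximal rank of the derivative of $\theta\mapsto f_\theta$. We write $q\in M$ if $q=f_\theta$ for some $\theta\in\Theta$. Two models are *distinguishable* if the laws of $f_\theta$ under their priors are mutually singular. For nested models, it suffices that the larger prior gives probability zero to the densities of the smaller model.

## 3 Posterior limits and model selection

Let $\|\cdot\|$ be the norm of $L^2(q)$. Let $\xi$ be the centred Gaussian process on this space whose covariance is the inner product, and set

$$
h=\sqrt n\,(f_\theta/q-1),\qquad Q(h)=\xi(h)-\tfrac12\|h\|^2 .
$$

For a measure $\nu$ on $L^2(q)$, write $\nu_\xi$ for the probability measure proportional to $e^{Q}\nu$.

**Theorem 1.** *Let $M_0$ and $M$ be analytic models, with $M_0$ of dimension $d$. The following holds for almost every $q$, under the prior of $M_0$, such that $q\in M$. Let $T\subset L^2(q)$ be the span of the scores of $M_0$ at $q$, and let $\xi_T\in T$ represent $\xi$ on $T$. There are a number $\kappa\ge0$ and a nonzero measure $\nu$ on $T^\perp$, with $\nu(cB)=c^\kappa\nu(B)$ for $c>0$, such that the posterior of $M$ has these properties.*

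*(i) The posterior law of $h$ converges in distribution, as a random measure, to $N(\xi_T,I_d)\otimes\nu_\xi$.*

*(ii) Both $\bar\ell-\ell_0$ and ${\rm lppd}-\ell_0$ are $O_P(1)$, and*

$$
(p_V,p_W)\ \Rightarrow\ \Big(d+2\operatorname{Var}_{\nu_\xi}Q,\ \ d+E_{\nu_\xi}\|h-E_{\nu_\xi}h\|^2\Big).
$$

*(iii) If $M=M_0$, then $\kappa=0$ and both limits equal $d$. If $M$ and $M_0$ are distinguishable, then $\kappa>0$ and both limits exceed $d$ almost surely.*

In (i), $h$ belongs to $L^2(q)$ with posterior probability tending to one.

**Theorem 2.** *Let $M_1,\dots,M_K$ be analytic models.*

*(i) Suppose that they are pairwise distinguishable. For every $j$, and almost every $q$ under the prior of $M_j$, the BICM and BICW select $M_j$ with probability tending to one.*

*(ii) If they are not pairwise distinguishable, no procedure has this property.*

*(iii) In the setting of (i), for almost every such $q$ that also belongs to another model $M_i$, the WAIC prefers $M_i$ to $M_j$ with a probability whose lower limit is positive.*

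By Theorem 1(ii), one may replace $\bar\ell$ by lppd in part (i). For analytic models, the WAIC is therefore made consistent by multiplying its penalty by $\log n$.

**Example.** The null set in Theorem 2(i) cannot be removed. Let the data be bivariate normal with identity covariance. In $M_1$ the mean is $(a,0)$, with $a$ uniform on $[-1,1]$. In $M_2$ it is $(a,ba^2)$, with prior density proportional to $|a|^{1/2}$ on $[-1,1]^2$.

When the true mean is zero, the rescaled prior of $M_2$ tends to $|a|^{1/2}da$ on the first axis. By Lemma 3 in the Appendix, its $p_V$ converges to $\frac12\operatorname{Var}(Y^2\mid Z)$. Here $Z$ is standard normal and $Y$ has conditional density proportional to $|1+y/Z|^{1/2}e^{-y^2/2}$. For large $|Z|$ this limit is $1-1/(2Z^2)+O(Z^{-4})$. Since $p_V\to1$ in $M_1$, the BICM prefers $M_2$ with a probability that does not vanish.

## 4 Choosing the number of clusters

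### 4.1 Finite mixtures

Mixtures with unknown scales can violate (A3), because a component of vanishing weight may have much heavier tails than the truth. The next result allows this, and it has no exceptional null set.

Let $\phi_\vartheta$ $(\vartheta\in\Xi)$ be a positive kernel. Suppose that $\Xi\subset\mathbb R^{s_0}$ is compact, convex and of the form in (A1). The model with $k$ components has densities $\sum_{l\le k}w_l\phi_{\vartheta_l}$. The weights are Dirichlet$(\alpha,\dots,\alpha)$, with $\alpha>0$. Independently, the atoms $\vartheta_l$ are i.i.d. with a continuous positive density on $\Xi$. The truth is

$$
q=\sum_{j\le k_0}w_j^0\phi_{\vartheta_j^0},\tag{1}
$$

with positive weights and distinct atoms in the interior of $\Xi$.

Call $\vartheta$ *light* if $\int\sup_{\vartheta'\in N}|\phi_{\vartheta'}|^2/q<\infty$ for some complex neighbourhood $N$ of $\vartheta$. Call it *heavy* if $\int\inf_{\vartheta'\in N}\phi_{\vartheta'}^2/q=\infty$ for some real neighbourhood $N$. We assume the following.

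- **(K1)** The kernel itself satisfies (A2) and (A3).
- **(K2)** Let $\mathcal D(\vartheta)$ be the span of $\phi_\vartheta$ and all its parameter derivatives at $\vartheta$. For any finite set of distinct points, the sum of these spaces is direct. At each point, $\phi_\vartheta$ and its first derivatives are linearly independent.
- **(K3)** Almost every point of $\Xi$ is light or heavy.

**Theorem 3.** *Let $q$ be any density of the form (1) for which (K1)–(K3) hold. Fix $K\ge k_0$ and $\alpha>0$. Then the BICM and BICW, maximised over $1\le k\le K$, select $k_0$ with probability tending to one.*

Superfluous components may empty or merge, depending on $\alpha$ (Rousseau and Mengersen, 2011). The theorem covers both cases.

### 4.2 Gaussian and GSN mixtures

The GSN kernel on $\mathbb R^D$ (Kundu, 2014, 2017) has parameter $\vartheta=(p,\boldsymbol\mu,\Sigma)$, with $0<p<1$ and $\Sigma$ positive definite. Its density is

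$$
\phi_\vartheta(x)=\sum_{N\ge1}p(1-p)^{N-1}\,\mathcal N(x;N\boldsymbol\mu,N\Sigma).
$$

**Proposition 1.** *In every dimension $D$, conditions (K1)–(K3) hold at every truth (1) for the GSN kernel, and for the Gaussian kernel with unknown mean and positive definite covariance.*

Theorem 3 therefore applies to the model and priors of Redivo et al. (2020), once the component prior is truncated to such a compact set $\Xi$.

### 4.3 Criteria conditional on the allocations

Redivo et al. (2020) evaluate the WAIC at the sampled latent variables. The practical difficulties of conditional criteria are discussed by Millar (2018) and Merkle et al. (2019). To define these criteria here, replace $f_\theta(X_i)$ by $\phi_{\vartheta_{z_i}}(X_i)$, where $z_i$ is the allocation of observation $i$. Moments are then taken under the joint posterior of $(\theta,z)$.

**Proposition 2.** *In the setting of Section 4.1, let the kernel be $N(\vartheta,I_D)$ and let $\Xi$ be a closed ball.*

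*(i) If $k_0\ge2$, then for each $k\ge k_0$ the conditional BICM prefers one component to $k$ components with probability tending to one.*

*(ii) If $k_0=1$ and $\alpha\le1$, the conditional WAIC prefers two components to one with probability tending to one. Choosing its first local minimum therefore also fails.*

These errors have the same directions as those reported in the GSN simulations of Redivo et al. (2020), although the proposition concerns a simpler kernel.

## 5 Summary and discussion

At almost every truth, the two variance penalties estimate the dimension of the generating analytic model, and they exceed it in any distinguishable analytic model that also contains the truth. This gives consistent selection from ordinary posterior moments, with no parameter count, learning coefficient or tempered chain. In clustering, the likelihood should be summed over the allocations before these moments are computed.

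The results assume independent observations, compact parameter sets, finitely many candidates and a correctly specified candidate. They give no rate, and they do not account for Monte Carlo error. The excess over $d$ may be small, so consistency does not guarantee good performance at a given sample size. Untruncated conjugate priors and misspecified kernels are not covered.

## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants, and

$$
\Lambda=\ell-\ell_0,\qquad y_i=\frac{f_\theta(X_i)}{q(X_i)}-1,\qquad \zeta_i=\log(1+y_i).
$$

We write $G_n(g)=n^{-1/2}\sum_i\{g(X_i)-E_qg\}$, and identify $L^1$ with $L^1(q)$ by dividing by $q$.

Under (A2), $E_q\log_+(F/q)\le\int F<\infty$. Wald's compactness argument then shows that, on any compact parameter set on which $f_\theta\ne q$,

$$
\sup\Lambda\le-cn\quad\text{with probability tending to one.}\tag{2}
$$

### A.1 The tangent measure

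The first lemma is the usual calculation for monomial integrals (Watanabe, 2009, Ch. 4).

**Lemma 1.** *Let $e\ne0$ be a multi-index and $b\in(-1,\infty)^s$. Let $\gamma=\min_i(b_i+1)/e_i$ be attained on a set $I$ of $m$ indices, and put $V(r)=r^\gamma(\log1/r)^{m-1}$. As $r\to0$, the image of $u^b\,du/V(r)$ under $u\mapsto(u^e/r,u)$ converges vaguely on $[0,\infty)\times[0,1]^s$ to*

$$
c\,t^{\gamma-1}dt\;\delta_0(du_I)\prod_{i\notin I}u_i^{b_i-\gamma e_i}du_i .
$$

*For $R\ge1$ and $r\le1/3$, its mass on $\{t\le R\}$ is at most $CR^\gamma$.*

*Proof.* After normalisation, the variables $e_i\log(1/u_i)$, $i\in I$, are independent exponentials of rate $\gamma$. Thus $x=\prod_{i\in I}u_i^{e_i}$ has density proportional to $x^{\gamma-1}(\log1/x)^{m-1}$. Given $x$, these variables are uniform on a simplex, so $u_I\to0$ in probability as $x\to0$. This gives the limit when the other coordinates are fixed. The conditional mass of $\{t\le R\}$ is at most $CR^\gamma\prod_{i\notin I}u_i^{-\gamma e_i}$. Since $b_i-\gamma e_i>-1$ for $i\notin I$, dominated convergence completes the proof. ∎

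We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1997). Let $G\not\equiv0$ be real analytic on a connected open set. Over each relatively compact open subset there is a proper analytic surjection $\varpi$ from a manifold, which is an isomorphism off the zeros of $G$. In suitable local coordinates, $G\circ\varpi$ and the Jacobian of $\varpi$ are monomials times nonvanishing analytic functions. Each analytic factor of $G$ then has the same form.

**Lemma 2.** *Let $M$ satisfy (A1) and (A2). Let $q_\psi$, for $\psi$ in a ball of $\mathbb R^d$, be positive densities with a holomorphic extension that is also dominated by $F$. The following holds for almost every $\psi_0$ such that $q=q_{\psi_0}\in M$. When $d=0$, it holds for any single $q\in M$.*

*(a) For $\psi$ near $\psi_0$, the prior is a finite sum of images of measures $u^b\rho(\psi,u)\,du$ under maps $\theta(\psi,\cdot):[0,1]^s\to\Theta$, called charts. In each chart,*

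$$
f_{\theta(\psi,u)}-q_\psi=u^e\,\tilde a(\psi,u).\tag{3}
$$

*The exponents depend only on the chart. The function $\rho\ge0$ is continuous, with $\rho(\psi_0,0)>0$. The map $\tilde a$ is continuous and nowhere zero in $L^2(1/F)\subset L^1$.*

*(b) There are a function $V(r)=r^\gamma(\log1/r)^{m-1}$ and a nonzero measure $\mu$ on $L^1$, finite on bounded sets and homogeneous of degree $\gamma$, such that*

$$
\frac1{V(r)}\int\varphi\Big(\frac{f_\theta-q_\psi}{r}\Big)\,d\Pi\longrightarrow\int\varphi\,d\mu\qquad\text{as }(\psi,r)\to(\psi_0,0),\tag{4}
$$

*for every Lipschitz function $\varphi$ with bounded support.*

*(c) Suppose that (A3) holds wherever $f_\theta=q$. Then the charts may be chosen so that, when $e\neq0$, the function $a(u)=\tilde a(\psi_0,u)/q$ has an expansion $\sum_jc_ju^j$ with $|c_j|\le2^{-|j|}A$ and $A\in L^2(q)$. In particular, $\mu$ is carried by $L^2(q)$.*

We call $\mu$ the *tangent measure*. It is essential below that (4) is a joint limit in $(\psi,r)$.

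*Proof.* The function $J(\psi,\theta)=\int(f_\theta-q_\psi)^2/F$ is real analytic and not identically zero. Resolve $J\prod_lg_l$ jointly in $(\psi,\theta)$, and cover the resulting manifold by countably many coordinate systems $v$ of the stated kind.

Apply Sard's theorem to the restriction of $\psi\circ\varpi$ to each coordinate subspace $\{v_I=0\}$. Choose $\psi_0$ outside all the resulting null sets of critical values. This step is unnecessary when $d=0$.

At a point above $\{\psi_0\}\times\Theta$, let $I$ index the coordinates that vanish there. By the choice of $\psi_0$, the functions $v_I$ and $\psi$ have independent differentials. Complete them to coordinates $(\psi,u)$, with $u=0$ at the point. The remaining $v_i$ do not vanish nearby. Hence $J$, the $g_l$ and $\det(\partial\theta/\partial u)$ are monomials *in $u$ alone*, times nonvanishing functions.

Since $J\ge0$, its monomial has the form $u^{2e}$. The analytic $L^2(1/F)$-valued map $f_\theta-q_\psi$ thus has norm comparable to $|u^e|$. Its Taylor series is therefore divisible by $u^e$, with a nonvanishing quotient. This is (3).

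By properness, finitely many small coordinate boxes cover the preimage of $\{\psi\}\times\Theta$ for all $\psi$ near $\psi_0$. Take a partition of unity whose members are positive at the respective centres. Split each box into orthants, retain those on whose interior every $g_l$ is positive, and rescale them to $[0,1]^s$. For fixed $\psi$, the resolution is a diffeomorphism outside null sets, so a change of variables proves (a). Integrability of the prior forces $b_i>-1$.

For (b), charts with $e=0$ contribute nothing when $r$ is small. Some chart has $e\ne0$, because $q\in M$ and $\Pi$ has full support. Let $V$ be the largest in order of the functions that Lemma 1 attaches to these charts. As $\psi\to\psi_0$, the integrands $\varphi(t\tilde a(\psi,u))\rho(\psi,u)$ converge uniformly and have a common compact support. Lemma 1 gives (4). The measure $\mu$ is a nonzero finite sum of images of measures $t^{\gamma-1}dt\,\sigma(du)$ under $(t,u)\mapsto t\tilde a(\psi_0,u)$, with $\sigma$ finite.

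For (c), the centre of a chart with $e\ne0$ has $f_\theta=q$. Choose its box so small that, after rescaling, the complex polydisc of radius 2 maps into the neighbourhood in (A3). Cauchy's inequalities, applied to $f_\theta(x)/q(x)-1$ for each $x$, give the bound. ∎

### A.2 The limiting posterior

**Lemma 3.** *Let $q\in M$. Assume (A1), (A2), and (A3) wherever $f_\theta=q$. Let $\mu$ be the tangent measure and $r=n^{-1/2}$. Then $V(r)^{-1}\int e^\Lambda d\Pi\Rightarrow\int e^Qd\mu\in(0,\infty)$, and the posterior law of $h$ converges in distribution to $\mu_\xi$. With moments on the right taken under $\mu_\xi$,*

$$
(\bar\ell-\ell_0,\ p_V,\ p_W,\ {\rm lppd}-\ell_0)\Rightarrow\Big(EQ,\ 2\operatorname{Var}Q,\ E\|h-Eh\|^2,\ E\xi(h)-\tfrac12\|Eh\|^2\Big).
$$

*The convergence is joint over finitely many such models.*

*Proof.* Put $t=\sqrt n\,u^e$, so that $h=ta(u)$. First consider the charts with $e\ne0$. The functions $a(u)$ are centred, and $\sum_j\|c_j\|<\infty$. The central limit theorem, applied to truncations of the series, gives $G_n(a(\cdot))\Rightarrow\xi(a(\cdot))$ in the uniform norm, jointly over the charts. In particular, $S_n=\sup|G_n(a(u))|=O_P(1)$.

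The envelope $CA$ gives a uniform law of large numbers for the products $a(u)a(u')$. Also $\max_iA(X_i)=o_P(\sqrt n)$. Let primes refer to a second parameter value. Taylor expansion gives, uniformly for $t,t'\le R$,

$$
\Lambda=G_n(h)-\tfrac12\|h\|^2+o_P(1),\qquad \sum_i\zeta_i\zeta_i'=\langle h,h'\rangle+o_P(1).\tag{5}
$$

The second relation also holds for $\sum_iy_iy_i'$.

To control large $t$, we use a likelihood inequality in the manner of Gassiat (2002). Since $\log(1+y)\le y-y^2/\{2(1+|y|)\}$ and $u^e\le1$,

$$
\Lambda\le tS_n-\frac{t^2}{2n}\sum_i\frac{a(u)(X_i)^2}{1+|a(u)(X_i)|}\le tS_n-ct^2
$$

throughout these charts, with probability tending to one.

For every real $\zeta$, the number $\omega=e^\zeta-1-\zeta$ is nonnegative and satisfies $\zeta^2\le C(\omega+\omega^2)$. Hence

$$
\sum_i\zeta_i^2\le C(\Omega+\Omega^2),\qquad\text{where }\Omega=\sum_iy_i-\Lambda\le tS_n+|\Lambda| .
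$$

For $t\ge2S_n/c$, it follows that

$$
e^\Lambda\Big(1+t^2+\Lambda^2+\sum_i\zeta_i^2\Big)\le C(1+S_n)^2(1+t^2)e^{-ct^2/4}.\tag{6}
$$

By Lemma 1, the mass of $\{t\le R\}$ under $\Pi/V(r)$ grows at most polynomially in $R$, uniformly in $n$. The integral of (6) over $\{t>R\}$ is therefore negligible in probability as $R\to\infty$.

On charts with $e=0$ we have (2), and $\Omega\le\sum_i(F/q)(X_i)+|\Lambda|=O_P(n)+|\Lambda|$. The left side of (6) is exponentially small there.

Lemma 1 and (5) give convergence of the required integrals over $\{t\le R\}$, and the preceding bounds remove the truncation. For $p_W$, use the identity

$$
p_W=\tfrac12\,E_{\rm post}E'_{\rm post}\sum_i(\zeta_i-\zeta_i')^2 .
$$

The same bounds give $E_{\rm post}t^2=O_P(1)$. Thus $\bar y_i=E_{\rm post}y_i$ satisfies $\max_i|\bar y_i|=o_P(1)$ and $\sum_i\bar y_i^2=O_P(1)$. Consequently

$$
{\rm lppd}-\ell_0=\sum_i\bar y_i-\tfrac12\sum_i\bar y_i^2+o_P(1),
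$$

which has the stated limit. ∎

**Lemma 4.** *Let $\mu\ne0$ be a measure on $L^2(q)$ that is finite on bounded sets, homogeneous of degree $\gamma$, and invariant under translation by a $d$-dimensional subspace $T$. Suppose that $\int e^Qd\mu<\infty$ almost surely. Then $\mu={\rm Leb}_T\otimes\nu$, where $\nu$ is homogeneous of degree $\kappa=\gamma-d\ge0$, and $\mu_\xi=N(\xi_T,I_d)\otimes\nu_\xi$.*

*For independent draws $h,h'$ from $\mu_\xi$, the quantities $2\operatorname{Var}Q$ and $\frac12E\|h-h'\|^2$ equal $d$ plus their values under $\nu_\xi$. These values are zero if $\kappa=0$, and lie in $(0,\infty]$ almost surely if $\kappa>0$.*

*Proof.* For bounded $B\subset T^\perp$, the measure $\mu(\cdot\times B)$ on $T$ is locally finite and translation invariant. It is therefore a multiple $\nu(B)$ of Lebesgue measure. Homogeneity gives $\nu(\|h\|\le R)=cR^\kappa$, so $\kappa\ge0$. If $\kappa=0$, then $\nu$ is concentrated at zero. If $\kappa>0$, then $\nu$ has the polar form $t^{\kappa-1}dt\,\sigma(dv)$.

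Represent $\xi$ by its series in an orthonormal basis adapted to $T$. By Fubini's theorem, almost surely this series converges $\mu$-almost everywhere, and it is linear where it converges. Hence

$$
Q(h)=\tfrac12\|\xi_T\|^2-\tfrac12\|h_T-\xi_T\|^2+Q(h_\perp).
$$

This gives the product form. Since $\operatorname{Var}\chi^2_d=2d$, it also gives the contribution $d$ to each quantity. If $\kappa>0$, the radius $t$ has a density given the direction $v$. Neither $tv$ nor $t\xi(v)-t^2/2$ is then conditionally constant. ∎

### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The derivative of the parametrisation of $M_0$ has rank $d$ outside a proper analytic subset. By the constant rank theorem, almost all of its parameter set is covered by countably many patches of the following kind. On each patch the density is $q_\psi$, where $\psi\in\mathbb R^d$ is part of an analytic coordinate system. The map $\psi\mapsto q_\psi$ is a bi-Lipschitz immersion into $L^1$. The prior on the patch induces a density for $\psi$ that is bounded below.

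Enlarge $F$ to dominate both models, and take $\psi_0$ as in Lemma 2. For $x\in\mathbb R^d$,

$$
\frac{f_\theta-q_{\psi_0+rx}}r=\frac{f_\theta-q}r-\dot q\,x+o(1)
$$

in $L^1$, uniformly in $\theta$, where $\dot q$ is the derivative at $\psi_0$. Apply (4) once with $\psi=\psi_0+rx$ and once with $\psi=\psi_0$. We obtain

$$
\int\varphi(h)\,d\mu=\int\varphi(h-\dot qx)\,d\mu .
$$

Thus $\mu$ is invariant under translation by $T$. Lemmas 3 and 4 now prove (i) and (ii).

If $M=M_0$, then $\Pi(\|f_\theta-q\|_1\le r)\ge cr^d$. Hence $\gamma\le d$, and so $\kappa=0$.

Finally, suppose that $\kappa=0$ for a general $M$. By (4),

$$
\Pi(\|f_\theta-q_\psi\|_1\le r)\ge cV(r)\ge cr^d
$$

for all small $r$ and all $\psi$ in a fixed neighbourhood of $\psi_0$. A compact subset $B$ of this neighbourhood contains at least $c\,{\rm Leb}(B)r^{-d}$ points whose densities are the centres of disjoint $L^1$ balls of radius $r$. Summing over these balls and letting $r\to0$ gives

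$$
\Pi\big(f_\theta\in\{q_\psi:\psi\in B\}\big)\ge c\,{\rm Leb}(B).
$$

The prior of $M_0$ satisfies the same inequality. The two laws thus dominate a common nonzero measure, so the models are not distinguishable. This proves (iii). ∎

*Proof of Theorem 2.* (i) Subtract $2\ell_0$ from the criterion, and let $d$ be the dimension of $M_j$. For $M_j$ the result is $-\{d+o_P(1)\}\log n$. For a model that does not contain $q$, it is at most $-cn$ with probability tending to one, by (2). For any other model, the result divided by $\log n$ converges in distribution to a variable that is almost surely less than $-d$, by Theorem 1.

(ii) Given a procedure, let $B_j$ be the set of densities under which it selects $j$ with probability tending to one. These sets are measurable and disjoint. If each has full measure under the corresponding prior, the models are pairwise distinguishable.

(iii) By Lemmas 3 and 4, the contributions of $T$ cancel, and

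$$
\tfrac12({\rm WAIC}_j-{\rm WAIC}_i)\Rightarrow\Psi(\xi)=E\xi(h)-\tfrac12\|Eh\|^2-E\|h-Eh\|^2,
$$

with moments taken under $\nu_\xi$ for $M_i$. The functional $\Psi$ is continuous in $\xi_T$ and the paths $\xi(a(\cdot))$. The support of their joint Gaussian law contains the path $\xi=\langle g,\cdot\rangle$ for every $g\in L^2(q)$.

Take $g=Rv$, where $v$ is a unit vector in the support of $\nu$. By homogeneity, the law of $h/R$ is proportional to $e^{-R^2\|h-v\|^2/2}\nu(dh)$. It converges to $v$ in mean square as $R\to\infty$. Hence $\Psi/R^2\to1/2$ along these paths, and so $P(\Psi>0)>0$. ∎

### A.4 Proof of Theorem 3

Let $d=k_0(s_0+1)-1$, and let $T$ be the score space of (1). By (K2), the derivative $\dot q$ is injective and finite mixing measures are identifiable.

Models with $k<k_0$ are eliminated by (2). For $k=k_0$, the truth has finitely many parameter values. At each of them the derivative is injective, and (A3) holds by (K1). The tangent measure is a multiple of ${\rm Leb}_T$. By Lemma 3, either criterion equals $2\ell_0-\{d+o_P(1)\}\log n$. Now fix $k>k_0$.

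**Step 1: splitting the prior.** The true atoms are light, by (K1). Choose closed balls about them such that the balls of twice the radius are disjoint, lie inside $\Xi$, and consist of light points.

Divide the parameter set into finitely many closed *pieces*, overlapping in null sets, by assigning each atom to one of the balls or to the remainder of $\Xi$. Call the former atoms *near* and the latter *far*. A piece that leaves some ball empty does not contain $q$, and (2) applies to it.

Fix any other piece, condition the prior on it, and write

$$
f=(1-W)g+\sum_{l\ \rm far}w_l\phi_{\vartheta_l},\qquad W=\sum_{l\ \rm far}w_l .
$$

The near mixture $g$, the far weights and the far atoms are independent under this prior. The model for $g$ satisfies the hypotheses of Lemma 3. Let $\mu_g$ be its tangent measure, with degree $\gamma_g$ and normalisation $V_g$.

**Step 2: the near atoms.** Parametrise $g$ by the total weights $\omega_j$ of the balls, the proportions $\eta_l$ within each ball, and the atoms. By compactness and identifiability, the mixing measure of $g$ tends to the true one as $\|g-q\|_1\to0$.

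Let $\chi_j$ be smooth, supported inside ball $j$, and equal to one near its centre. Take $x=(x_0,x_1,\dots,x_{k_0})$, where the entries of $x_0$ sum to zero. Consider the map

$$
\omega\mapsto\omega+rx_0,\qquad \vartheta_l\mapsto\vartheta_l+r\chi_j(\vartheta_l)x_j\quad(\vartheta_l\text{ in ball }j).
$$

For small $r$ it is a diffeomorphism of each ball, and it changes $g$ by $O(r)$. Uniformly on $\{\|g-q\|_1\le Rr\}$, it shifts $(g-q)/r$ by $\dot qx+o(1)$ and changes the prior measure by a factor $1+o(1)$. Hence $\mu_g$ is invariant under $T$, and $\gamma_g\ge d$.

If no atom is far, we claim that $\gamma_g>d$. Use as coordinates the vector $\psi$ of total weights and weighted mean atoms of the balls, together with the proportions and the differences of atoms within each ball. On $\{\|g-q\|_1\le r\}$, the vector $\psi$ is close to its true value. With the other coordinates fixed, $\partial g/\partial\psi$ is close to $\dot q$ on a small ball about that value. Each $\psi$-section of this set therefore has diameter $O(r)$.

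As $r\to0$, the set of other coordinates with a nonempty section decreases to the set for which $g=q$ is attainable. That set is null: some ball contains at least two atoms, which must coincide unless a proportion vanishes. The prior density here is at most $C\prod_l\eta_l^{\alpha-1}$. Thus $\Pi(\|g-q\|_1\le r)=o(r^d)$, which proves the claim.

**Step 3: the far weights.** We show that $\|f-q\|_1\ge cW$ on the piece. By (3), applied to the full model, $J=\int(f-q)^2/F$ is comparable to $\|f-q\|_1^2$. If the inequality fails, there is a point $\theta^*$ of the piece such that $(\theta^*,0)$ lies in the closure of

$$
\{(\theta,\epsilon):\theta\in\Theta,\ W>0,\ J\le\epsilon W^2\}.
$$

The curve selection lemma says that a point in the closure of a semianalytic set is the endpoint of an analytic arc in that set (Łojasiewicz, 1965). We obtain an arc $\theta(\tau)$, starting at $\theta^*$, on which $W>0$ and $J=o(W^2)$.

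Let $W$ vanish to order $N$ on this arc. Choose a far atom whose weight has order $N$, and let $\vartheta^*$ be its limit. This limit is not a true atom. The components whose atoms tend to $\vartheta^*$ have total weight of some order $N'\le N$. Since the weights are nonnegative, their contribution to the coefficient of $\tau^{N'}$ in $f-q$ is a positive multiple of $\phi_{\vartheta^*}$. All other contributions lie in spaces $\mathcal D(\vartheta)$ with $\vartheta\ne\vartheta^*$. By (K2), the coefficient is nonzero. Hence $J\ge c\tau^{2N'}$, a contradiction.

Now take $r=n^{-1/2}$. In the charts for $g$, put $t=\sqrt n\,u^e$, $v_l=\sqrt n\,w_l$ and $|v|=\sum_{l\ \rm far}v_l$. Then

$$
h=(1-W)\,t\,a(u)+\sum_{l\ \rm far}v_l\,(\phi_{\vartheta_l}/q-1).\tag{7}
$$

Since $\|g-q\|_1\le\|f-q\|_1+2W$, we have

$$
\|h\|_1\ge c\,(t+|v|).\tag{8}
$$

By (7) and (8), the functions $h/\|h\|_1$ form a relatively compact subset of $L^1(q)$.

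Let $k'$ be the number of far atoms, and divide the prior by $V_g(r)r^{\alpha k'}$. In the coordinates $(t,u,v,\vartheta)$, this rescaled prior converges vaguely. Up to a constant, the limit is the product of the limit for $g$, the measure $\prod_lv_l^{\alpha-1}dv_l$, and the prior of the far atoms. The rescaled mass of $\{t+|v|\le R\}$ is at most $CR^C$, uniformly in $n$ and $R\ge1$.

**Step 4: negligible regions.** We use the identity $E_q(e^\Lambda1_B)=P_f(B)$ for an event $B$, together with Fubini's theorem and Markov's inequality.

By the compactness just noted, there are finitely many bounded functions $\varphi_j$ with $\max_jE_q(\varphi_jh)\ge c\|h\|_1$ throughout the piece. For large $b$, the event $B=\{\max_j|G_n(\varphi_j)|\le b\}$ has probability close to one under $q$. Under $f$, the mean of $G_n(\varphi_j)$ is $E_q(\varphi_jh)$. Hoeffding's inequality and (8) give

$$
P_f(B)\le e^{-c(t+|v|)^2}
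$$

when $t+|v|$ is large. The rescaled integral of $e^\Lambda$ is therefore $O_P(1)$, and its part over $\{t+|v|>R\}$ is negligible as $R\to\infty$.

Fix $R$. Since $E_qe^\Lambda=1$, sets of small rescaled prior mass are also negligible. By (K3), we may restrict every far atom to $C_1\cup C_2$, where $C_1$ and $C_2$ are compact sets of light and heavy points respectively. We may also require $v_l\ge\delta$ whenever $\vartheta_l\in C_2$, for a small $\delta>0$.

Cover $C_2$ by finitely many neighbourhoods, each having a lower envelope $\phi_-$ with $\int\phi_-^2/q=\infty$. For one of them, put

$$
\varphi=\frac{\min(\phi_-/q,L)}{\|\min(\phi_-/q,L)\|}.
$$

Suppose that a far atom of $C_2$ lies in this neighbourhood. By (7), $h\ge\delta\phi_-/q+h_0$, where $h_0=(1-W)ta(u)-|v|$ satisfies $\|h_0\|\le CR$. Hence

$$
E_q(\varphi h)\ge\delta\,\|\min(\phi_-/q,L)\|-CR=:2b,
$$

and $b\to\infty$ as $L\to\infty$.

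For fixed $L$ and large $n$, the variance of $G_n(\varphi)$ is at most 2 under both $q$ and $f$. By Chebyshev's inequality, the event $\{G_n(\varphi)\le b\}$ has probability at least $1-2/b^2$ under $q$, and at most $2/b^2$ under $f$. The number of neighbourhoods was fixed before $L$. Thus the region with an atom in $C_2$ is negligible.

**Step 5: conclusion.** On the remaining region, all far atoms lie in $C_1$ and $W\to0$ uniformly. The functions in (7) have local expansions as in Lemma 2(c), so (5) holds uniformly there.

Let $\mu$ be the image under (7), with $W=0$, of the limiting prior restricted to light far atoms. It is nonzero by the choice of the balls, and finite on bounded sets by (8). By Step 2 it is invariant under $T$, and its degree is $\gamma_g+\alpha k'>d$. Moreover, $\int e^Qd\mu<\infty$ almost surely, because its truncations are limits in distribution of variables bounded by one tight sequence.

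By Step 4, the posterior law of $\Lambda$, conditional on the piece, converges in distribution to the law of $Q$ under $\mu_\xi$. For two independent draws, the law of $\sum_i(\zeta_i-\zeta_i')^2$ converges in the same sense to that of $\|h-h'\|^2$.

Variances, and means of nonnegative variables, are lower semicontinuous under weak convergence. If $p$ denotes either penalty computed conditionally on the piece, Lemma 4 gives

$$
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}P(p\le d+\epsilon)=0.\tag{9}
$$

The pieces that do not contain $q$ have posterior mass tending to zero, by (2) and the polynomial normalisation of the others. A variance is at least the average of the conditional variances. Hence (9) holds for the unconditional $p_V$ and $p_W$.

It remains to bound the fit. Cover the parameter set by $O(n^C)$ balls of radius $1/n$. By Cauchy's inequalities, $f_\theta\le f_{\theta'}+CF/n$ on a ball with centre $\theta'$. Thus $E_q\sup e^\Lambda=O(n^C)$, and $\sup\Lambda=O_P(\log n)$. The posterior laws of $\Lambda$ are tight, so

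$$
\bar\ell-\ell_0\le\sqrt{\log n}+P_{\rm post}\big(\Lambda>\sqrt{\log n}\big)\,O_P(\log n)=o_P(\log n).
$$

Together with (9), this shows that both criteria prefer $k_0$ to $k$ with probability tending to one. ∎

### A.5 Proof of Proposition 1

Up to an analytic factor depending only on $\vartheta$, the GSN density is $\sum_NN^{-D/2}e^{-H_\vartheta(x,N)}$, where

$$
H_\vartheta(x,N)=-N\log(1-p)+\frac{(x-N\boldsymbol\mu)^T\Sigma^{-1}(x-N\boldsymbol\mu)}{2N}.
$$

The function $NH_\vartheta$ is a positive definite quadratic form in $(x,N)$. For every $\epsilon>0$, it follows that $|H_{\vartheta'}-H_\vartheta|\le\epsilon H_\vartheta$ for all complex $\vartheta'$ sufficiently near $\vartheta$.

For $\tau>0$, define $\vartheta^\tau=(1-(1-p)^{1/\tau},\boldsymbol\mu,\tau\Sigma)$. Then $H_{\vartheta^\tau}=H_\vartheta/\tau$. For each $\tau>1$ and all $\vartheta'$ near $\vartheta$,

$$
|\phi_{\vartheta'}|\le C\phi_{\vartheta^\tau}\quad(\vartheta'\text{ complex}),\qquad \phi_{\vartheta'}\ge c\,\phi_{\vartheta^{1/\tau}}\quad(\vartheta'\text{ real}).\tag{10}
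$$

The first bound gives (A2). The Cauchy–Schwarz inequality gives $\phi_{\vartheta^{4/3}}^2\le C\phi_\vartheta\phi_{\vartheta^2}$, and hence (A3).

The integral $\int\phi_{\vartheta^\tau}^2/q$ is finite for $\tau$ below some threshold in $[0,\infty]$, and infinite above it. By (10), $\vartheta$ is light or heavy unless this threshold is 1. The closed set of points that are neither light nor heavy thus meets each orbit $\{\vartheta^\tau:\tau>0\}$ at most once. Fubini's theorem gives (K3).

The same arguments apply to the Gaussian kernel, with the single term $H=1+(x-\boldsymbol\mu)^T\Sigma^{-1}(x-\boldsymbol\mu)/2$ and $\vartheta^\tau=(\boldsymbol\mu,\tau\Sigma)$. For that kernel, (K2) follows from the linear independence of distinct Gaussian densities over the polynomials, and from the nonsingularity of the Gaussian information matrix.

For the GSN kernel, the moment generating function near zero is a nonzero multiple of $G(P_\vartheta(t))$, where

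$$
G(z)=\frac{e^z}{1-e^z},\qquad P_\vartheta(t)=\log(1-p)+\boldsymbol\mu^Tt+\tfrac12t^T\Sigma t .
$$

Since $G'=G+G^2$, a relation among the spaces $\mathcal D(\vartheta_l)$ gives a meromorphic identity

$$
\sum_l\sum_{j\ge1}R_{lj}(t)\,G(P_l(t))^j=0,
$$

with finitely many polynomials $R_{lj}$. We show that they all vanish.

Suppose not, and discard the indices $l$ whose polynomials all vanish. Restrict to the complexification of a real line through the origin on which the $P_l$ remain distinct and the nonzero $R_{lj}$ remain nonzero. Let $P_1$ have the largest quadratic coefficient. Then $P_l=a_lP_1+L_l$, with $0<a_l\le1$ and $L_l$ real affine.

For a prime $N$, let $t_N$ solve $P_1(t_N)=2\pi iN$. Then $|\operatorname{Re}t_N|\to\infty$. If $G(P_l)$ has a pole at $t_N$, then $L_l(\operatorname{Re}t_N)=0$. For large $N$ and $l\ne1$, this forces $L_l\equiv0$, $a_l<1$ and $a_lN\in\mathbb Z$. These conditions are incompatible for all sufficiently large primes.

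Thus only the terms with $l=1$ can have a pole at $t_N$. The coefficient of the highest power of $G(P_1)$ must vanish at infinitely many points $t_N$, a contradiction.

Finally, consider a relation between $\phi_\vartheta$ and its first derivatives. The coefficient of $G^2$ is a nonzero multiple of a directional derivative of $P_\vartheta$ with respect to $\vartheta$. It vanishes only for the zero direction, so the relation is trivial. This proves (K2). ∎

### A.6 Proof of Proposition 2

For this kernel, (K1)–(K3) hold, every point is light, and the mixtures satisfy (A3). With one component, the conditional and ordinary criteria coincide.

(i) Let $v_\theta(x)$ be the variance of $\log\phi_{\vartheta_z}(x)$ under the allocation probabilities given $\theta$ and $x$. It is continuous in $\theta$ and bounded by $C(1+|x|^2)$. It depends on $\theta$ only through the mixing measure, and its mean at the true mixing measure is positive because $k_0\ge2$.

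The allocations are independent given $\theta$ and the data. Hence the conditional $p_V$ is at least $2E_{\rm post}\sum_iv_\theta(X_i)$. For $k\ge k_0$, posterior concentration and the uniform law of large numbers show that this exceeds $cn$ with probability tending to one. The conditional BICM is then at most $-cn\log n$.

For $k=1$, the posterior is proportional to the prior times $e^{-n|\vartheta-\bar X|^2/2}$, and $E_qX$ is interior to $\Xi$. Thus $p_V=O_P(1)$, and the BICM is $O_P(n)$.

(ii) For $k=1$, Lemma 3 gives $-\frac12{\rm WAIC}-\ell_0=O_P(1)$. For $k=2$, put $Z_i=\log(\phi_{\vartheta_{z_i}}/q)(X_i)$. We must show that

$$
S=\sum_i\big\{\log E_{\rm post}e^{Z_i}-\operatorname{Var}_{\rm post}Z_i\big\}\longrightarrow\infty
$$

in probability. With $R_l=(\phi_{\vartheta_l}/q)(X_i)$,

$$
E_{\rm post}(e^{-Z_i}\mid\theta)=\frac1{1+y_i},\qquad E_{\rm post}(e^{Z_i}\mid\theta)=1+y_i+\frac{w_1w_2(R_1-R_2)^2}{1+y_i}.
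$$

The density ratios, their reciprocals and their parameter derivatives are bounded by a function $B(x)=e^{C(1+|x|)}$, which has all moments. By Cauchy's inequalities, so are the functions $a(u)$ in every chart.

The covariance matrix of $f$ is $I+w_1w_2(\vartheta_1-\vartheta_2)(\vartheta_1-\vartheta_2)^T$. Hence

$$
w_1w_2|\vartheta_1-\vartheta_2|^2\le C\|f/q-1\|\le Ct/\sqrt n .
$$

Let $\Delta_i=E_{\rm post}e^{Z_i}-1$. These bounds give $|\Delta_i|\le n^{-1/2}B(X_i)^CE_{\rm post}t$. Therefore $\max_i|\Delta_i|=o_P(1)$ and $\sum_i\Delta_i^2=O_P(1)$. The bounds in the proof of Lemma 3 also give

$$
\sum_iE_{\rm post}(e^{-Z_i}-1)=E_{\rm post}\sum_i\Big(-y_i+\frac{y_i^2}{1+y_i}\Big)=O_P(1).
$$

Use $\log(1+\Delta)\ge\Delta-\Delta^2$ for $\Delta\ge-1/2$, and $e^Z+e^{-Z}-2\ge Z^2+Z^4/12$. We obtain

$$
S\ge\tfrac1{12}\sum_iE_{\rm post}Z_i^4-O_P(1).\tag{11}
$$

Let $r=n^{-1/2}$. Let $\mathcal R$ be the region where $r\le w_2\le2r$, $|\vartheta_1-\vartheta_1^0|\le r$, and $\vartheta_2$ lies in a fixed closed ball in $\Xi$ that excludes $\vartheta_1^0$. Its prior mass is at least $cr^{D+\alpha}$. On $\mathcal R$ the coordinate $t$ is bounded, so $\inf_{\mathcal R}\Lambda\ge-O_P(1)$ by (5).

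Steps 2 and 3 of Section A.4 show that $\Pi(\|f-q\|_1\le r)=o(r^D)$. By Lemma 3, $\int e^\Lambda d\Pi=o_P(r^D)$. Consequently $r^{-\alpha}P_{\rm post}(\mathcal R)\to\infty$ in probability.

On $\mathcal R$, the uniform law of large numbers gives

$$
\sum_iE_{\rm post}(Z_i^4\mid\theta)\ge r\sum_iB(X_i)^{-2}\big\{\log(\phi_{\vartheta_2}/q)(X_i)\big\}^4\ge c/r
$$

with probability tending to one. Since $\alpha\le1$, the right side of (11) tends to infinity. ∎
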